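# Beyond the Euclidean Ball: The Sharp Relative Basin of Balancing-Free Gradient Descent for Asymmetric Low-Rank Matrix Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Li and Chi proved that gradient descent solves asymmetric low-rank matrix sensing without a balancing regularizer. Their theorem needs a small restricted isometry constant and an initial error of at most $c\kappa^{-3/2}\sigma_{\min}^{1/2}$. Even for regularized or preconditioned gradient descent, the known basins of attraction stop at the scale $\sigma_{\min}^{1/2}$. We show that the error in each column of the factors need only be small relative to the length of that column. For every restricted isometry constant below one, unregularized gradient descent converges linearly from relative error $c/\log(2J)$, where $J\le\min\{r,2+\log_2\kappa\}$ counts the dyadic scales of the singular values. This radius is sharp: gradient descent can fail from relative error $C/\log r$. For fixed rank, we also show that a choice of step sizes alone reduces the iteration complexity from linear to polylogarithmic in $\kappa$.

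**Keywords:** asymmetric low-rank matrix sensing, gradient descent, basin of attraction, relative error

## 1 Introduction

A standard way to recover a rank-$r$ matrix $M_\star\in\mathbb R^{n_1\times n_2}$ from linear measurements $y=\mathcal A(M_\star)$ is to minimize
$$f(X,Y)=\tfrac12\|\mathcal A(XY^\top)-y\|_2^2,\qquad X\in\mathbb R^{n_1\times r},\ Y\in\mathbb R^{n_2\times r},$$
by gradient descent:
$$X_{t+1}=X_t-\eta_t\nabla_Xf(X_t,Y_t),\qquad Y_{t+1}=Y_t-\eta_t\nabla_Yf(X_t,Y_t).\tag{1}$$
Early analyses added a penalty on $X^\top X-Y^\top Y$ [2]. Ma, Li and Chi [1] showed that it can be dropped. If the restricted isometry constant is small and the initial point is within $c\kappa^{-3/2}\sigma_{\min}^{1/2}$ of a balanced factorization of $M_\star$, then (1) reaches accuracy $\epsilon$ in $O(\kappa\log(1/\epsilon))$ iterations. Here $\sigma_{\min}$ is the smallest nonzero singular value of $M_\star$ and $\kappa$ is its condition number. They left open how far this basin can be enlarged.

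### 1.1 Why is the basin small in prior work?

The $i$th column of a balanced factor has length $\sigma_i^{1/2}$, where $\sigma_i$ is the $i$th singular value of $M_\star$. If a column is zero in both factors, it stays zero under (1). Hence no Euclidean ball of radius $\sqrt{2\sigma_{\min}}$ lies in the basin.

This obstruction concerns only the shortest column, but a ball imposes it on every column. The leading column must then be known to relative accuracy $\kappa^{-1/2}$ in [2] and $\kappa^{-2}$ in [1]. To do better, one must start at loss values far above those of the saddle points, and show that correcting the long columns does not destroy the short ones.

### 1.2 This paper: a basin measured in relative error

Our main finding is the following.

> *Each column only has to be accurate relative to its own length. The largest relative error that can be tolerated regardless of the condition number is of order exactly $1/\log r$.*

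The table shows the error allowed in the $i$th column, up to factors depending on the restricted isometry constant.

| Result | Method | RIP constant | Error in column $i$ |
|---|---|---|---|
| [1] | unregularized | small | $\kappa^{-3/2}\sigma_{\min}^{1/2}$ |
| [2] | regularized | small | $\sigma_{\min}^{1/2}$ |
| [3] | preconditioned | small | $\sigma_{\min}\sigma_i^{-1/2}$ |
| Theorem 1 | unregularized | any value below 1 | $\sigma_i^{1/2}/\log(2J)$ or $\sigma_{\min}^{1/2}$ |

### 1.3 Notation

We write $\|\cdot\|_F$ for the Frobenius norm. The symbol $\|\cdot\|$ denotes the operator norm of a matrix or linear map, and the Euclidean norm of a vector. The coordinates $z,\xi,h$ introduced below, and their increments, count as vectors and carry the Frobenius norm. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the number $\delta$ in (2) and may change between occurrences.

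## 2 Main Results

Let $M_\star=U\Sigma V^\top$ be a compact SVD with singular values $\sigma_{\max}=\sigma_1\ge\dots\ge\sigma_r=\sigma_{\min}$. Put $\kappa=\sigma_{\max}/\sigma_{\min}$, $X_\star=U\Sigma^{1/2}$ and $Y_\star=V\Sigma^{1/2}$. We write $Z$ for $X$ stacked on top of $Y$. The distance used in [1] is
$$\operatorname{dist}^2(Z,Z_\star)=\inf_{P\text{ invertible}}\|XP-X_\star\|_F^2+\|YP^{-\top}-Y_\star\|_F^2 .$$
We measure the initialization by its *relative error*
$$\operatorname{rel}(Z)=\|(Z-Z_\star)\Sigma^{-1/2}\|_F .$$
Let $J$ be the number of intervals $[2^k,2^{k+1})$, $k\in\mathbb Z$, that contain some $\sigma_i$. Then $J\le\min\{r,2+\log_2\kappa\}$.

### 2.1 Low-rank matrix sensing

We assume that $\mathcal A$ has the rank-$2r$ restricted isometry property (RIP) with constant $\delta_{2r}\le\delta<1$:
$$(1-\delta)\|M\|_F^2\le\|\mathcal A(M)\|_2^2\le(1+\delta)\|M\|_F^2\qquad\text{whenever }\operatorname{rank}M\le2r.\tag{2}$$
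With $G_t=\mathcal A^*\mathcal A(X_tY_t^\top-M_\star)$, the update (1) reads
$$X_{t+1}=X_t-\eta_tG_tY_t,\qquad Y_{t+1}=Y_t-\eta_tG_t^\top X_t.$$
With a constant step size of order $1/\sigma_{\max}$, this is the iteration analyzed in [1].

### 2.2 Theoretical guarantee for local linear convergence

**Theorem 1.** *Assume (2), and let $\eta_t=\eta\in(0,1/(4\sigma_{\max})]$. There is $c_0>0$, depending only on $\delta$, with the following property. Suppose that some orthogonal $R\in\mathbb R^{r\times r}$ satisfies*
$$\text{(a)}\ \ \operatorname{rel}(Z_0R)\le\frac{c_0}{\log(2J)}\qquad\text{or}\qquad\text{(b)}\ \ \|Z_0R-Z_\star\|_F\le c_0\sigma_{\min}^{1/2}.$$
*Then for all $t\ge0$,*
$$\operatorname{dist}(Z_t,Z_\star)\le C\Big(1-\frac{(1-\delta)\eta\sigma_{\min}}4\Big)^t\|Z_0R-Z_\star\|_F.\tag{3}$$
*Moreover,*
$$\sup_t\operatorname{rel}(Z_tR)\le C\operatorname{rel}(Z_0R),\qquad\sum_{t\ge0}\eta\|X_tY_t^\top-M_\star\|_F\le CJ^2\operatorname{rel}(Z_0R).\tag{4}$$

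For $\eta\asymp1/\sigma_{\max}$, the contraction factor is $1-c/\kappa$, as in [1]. The prefactor is a constant times the initial Euclidean error, in place of $\operatorname{dist}(Z_0,Z_\star)$.

The main content is (a). It describes an ellipsoid with semi-axes $c_0\sigma_i^{1/2}/\log(2J)$. Up to a factor of order $\log\log\kappa$, the longest semi-axis exceeds the radius in [1] by $\kappa^2$, and exceeds the radius of *any* valid Euclidean ball by $\kappa^{1/2}$. Case (b) follows from the same proof and is included for comparison with earlier work.

The logarithm in (a) cannot be improved.

**Theorem 2.** *Fix $\delta\in(0,1)$. For every sufficiently large $r$, there are an operator $\mathcal A$ satisfying (2) and a rank-$r$ matrix $M_\star$ with the following property. For every constant step size $\eta\in(0,1/(4\sigma_{\max})]$, some initialization with $X_0=Y_0$ satisfies*
$$\operatorname{rel}(Z_0)\le\frac C{\log r}\qquad\text{and}\qquad\inf_t\|X_tY_t^\top-M_\star\|_F\ge c\,\sigma_{\min}.$$

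### 2.3 Faster convergence with long steps

A step of size $1/\sigma_{\min}$ can move the long columns far outside the ball in (b) while keeping their relative errors small. Working in relative error therefore lets us analyze such steps.

**Theorem 3.** *Assume (2). There are $c_r,C_r>0$, depending only on $r$ and $\delta$, with the following property. Suppose $\operatorname{rel}(Z_0R)\le c_r$ for some orthogonal $R$. Then there is a periodic sequence of positive step sizes, determined by $\delta$ and the singular values of $X_0Y_0^\top$, with period*
$$T\le C_r\prod_{i=1}^{r-1}\Big(1+\log\frac{\sigma_i}{\sigma_{i+1}}\Big),$$
*for which (1) satisfies $\|X_{kT}Y_{kT}^\top-M_\star\|_F\le2^{-k}\sigma_{\min}$ for all $k\ge1$.*

For fixed rank, the iteration count thus falls from $O(\kappa\log(1/\epsilon))$ to $O((1+\log\kappa)^{r-1}\log(1/\epsilon))$, without momentum or preconditioning.

### 2.4 Global convergence from spectral initialization

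Let $M_0$ be a best rank-$r$ approximation of $\mathcal A^*(y)$, and let $Z_0$ be its balanced factorization. Optimality of $M_0$ and the RIP give
$$\|M_0-M_\star\|_F^2\le2\langle M_0-M_\star,\mathcal A^*\mathcal A(M_\star)-M_\star\rangle\le2\sqrt2\,\delta_{2r}\|M_0-M_\star\|_F\|M_\star\|_F .$$
By [2, Lemma 5.14], if $\|M_0-M_\star\|\le\sigma_{\min}/2$, then
$$\min_R\|Z_0R-Z_\star\|_F^2\le\frac2{\sqrt2-1}\cdot\frac{\|M_0-M_\star\|_F^2}{\sigma_{\min}}.$$
Hence (b) holds once $\delta_{2r}\le c\sigma_{\min}/\|M_\star\|_F$. This removes the factor $\kappa^3$ from the Gaussian sample complexity in [1] and matches the regularized method.

## 3 Related Work

The closest result is [1]. Cui and Xu [4] extended it to general losses and noisy data, with a Euclidean radius that still shrinks polynomially in $\kappa$. For the regularized loss, Tu et al. [2] obtained a radius of order $\sigma_{\min}^{1/2}$. Bi, Zhang and Lavaei [5] proved a Polyak–Łojasiewicz inequality on a ball of that order for every $\delta<1$.

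Scaled gradient descent [3] changes the update. It needs no balancedness and has a rate independent of $\kappa$, which is faster than Theorem 3. Its known basin weights the error by $\Sigma^{1/2}$ rather than $\Sigma^{-1/2}$. For Gaussian measurements, $O((n_1+n_2)r\kappa^2)$ samples suffice for spectrally initialized gradient descent in the positive semidefinite case [6] and for scaled gradient descent [7]. Our results are deterministic and do not improve those sample sizes.

Several tools are borrowed. Step 1 of Section 4.3 is a Łojasiewicz-type length estimate; see [8] for path lengths of gradient descent. Lemma 2 is an endpoint form of Young's inequality [9]. The counterexample uses the fact that small loops can produce a large rotation through their area, together with a second-order expansion from rough path theory [10]. Its logarithm is related to the endpoint counterexample of Muscalu, Tao and Thiele [11]. The schedule in Theorem 3 is the Big-Step-Little-Step recursion of Kelner et al. [12]. They analyzed it for sums of non-interacting strongly convex functions, whereas here the scales interact and the loss is nonconvex.

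## 4 Proof of Theorem 1

We first introduce coordinates in which the nonlinear part of (1) obeys bounds independent of $\kappa$. We then state a summation lemma and use it to control the accumulated nonlinearity. The update commutes with $Z\mapsto ZR$, so we take $R=I$.

### 4.1 Alignment in relative coordinates

Let $\mathcal T=\{UA^\top+BV^\top\}$ be the tangent space at $M_\star$, with orthogonal projection $\mathcal P_{\mathcal T}$. On $\mathcal T$ define the positive definite operators
$$\mathcal LH=U\Sigma U^\top H+HV\Sigma V^\top,\qquad\mathcal S=\mathcal P_{\mathcal T}\mathcal A^*\mathcal A,\qquad\mathcal K=\mathcal S^{1/2}\mathcal L\mathcal S^{1/2}.$$
The eigenvalues of $\mathcal L$ have the form $\sigma_i$ or $\sigma_i+\sigma_j$, and those of $\mathcal S$ lie in $[1-\delta,2]$. The min–max principle gives
$$\operatorname{spec}\mathcal K\subset\bigcup_i[(1-\delta)\sigma_i,\,4\sigma_i].\tag{5}$$

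**Lemma 1.** *On a set $\{\operatorname{rel}(Z)\le c\}$ there are coordinates $\xi=(h,F)\in\mathcal T\times\mathbb R^{r\times r}$ with $C^{-1}\operatorname{rel}(Z)\le\|\xi\|\le C\operatorname{rel}(Z)$. There is also $c_1=c_1(\delta)>0$ such that the following hold when $\|\xi\|\le c_1$.*

*(i) We have $\operatorname{dist}^2(Z,Z_\star)\le\langle h,\mathcal Kh\rangle\le C\|Z-Z_\star\|_F^2$ and $\|XY^\top-M_\star\|_F\le C\|\mathcal Kh\|$.*

*(ii) Let $\eta>0$ be any step size for which $d=\eta\mathcal Kh$ satisfies $\|d\|\le c_1$. Then the next iterate has coordinates*
$$\xi_+=\xi-(d,0)+w,\qquad w=\mathcal V(\xi)d+q,\qquad\|q\|\le C\|d\|^2.\tag{6}$$
*Here $\mathcal V(\xi)$ is a linear map, $\mathcal V(0)=0$, and $\|\mathcal V(\xi)-\mathcal V(\xi')\|\le C\|\xi-\xi'\|$.*

The coordinate $h$ determines the product $XY^\top$, and $F$ records the invertible transformation between the factors.

### 4.2 A warm-up: the linearized iteration

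Without $w$, (6) becomes $h_+=(I-\eta\mathcal K)h$, which never increases $\|h\|$. Its path length can be of order $\sqrt J\|h_0\|$, so bounding the terms $w$ one at a time would cost a power of $J$. However, the displacements at different time scales are nearly orthogonal. The next lemma turns this into a logarithmic loss.

For an integer interval $I$ and a sequence $(x_t)$, write $x(I)=\sum_{t\in I}x_t$.

**Lemma 2.** *Let $I=[a,b)$ and $\Lambda\ge2$. For $t\in I$, let $d_t$ be vectors, $\mathcal P_t$ linear maps and $\omega_t\ge0$ weights. Suppose that*

- *$\|\mathcal P_t-\mathcal P_s\|^2\le\omega([s,t))$ for $a\le s\le t<b$;*
- *$\|d([s,t))\|^2\le\omega([s,t))$ for $a<s\le t\le b$;*
- *$\sum_{t\in I}\|d_t\|\le\Lambda\sqrt{\omega(I)}$.*

*Then $\big\|\sum_{t\in I}(\mathcal P_t-\mathcal P_a)d_t\big\|\le C\,\omega(I)\log\Lambda$.*

The first two hypotheses involve only proper subintervals of $I$. This permits an induction on the length of $I$.

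### 4.3 Analysis for matrix sensing

Let $\rho=\|\xi_0\|$, which we may assume is positive. Put
$$d_t=\eta\mathcal Kh_t,\qquad u_t=\|d_t\|,\qquad E_t=\langle h_t,d_t\rangle,\qquad\nu=(1-\delta)\eta\sigma_{\min}.$$
By (5), $\nu I\preceq\eta\mathcal K\preceq I$, so $\nu E_t\le u_t^2\le E_t\le\|h_t\|^2$. We prove by induction on $T$ that
$$\max_{t\le T}\|\xi_t\|\le7\rho\qquad\text{and}\qquad\sum_{t\le T}E_t\le2\rho^2.\tag{7}$$

Both claims hold for $T=0$. Assume them for $T$. For small $c_0$, (6) applies at every $t\le T$ and gives $\|w_t\|\le C\rho u_t\le u_t/10$. Let $w_t'$ be the $h$-component of $w_t$. Then
$$E_{t+1}\le E_t-2\langle d_t,d_t-w_t'\rangle+\|d_t-w_t'\|^2=E_t-u_t^2+\|w_t'\|^2\le E_t-\tfrac12u_t^2.\tag{8}$$

**Step 1: a crude bound on the path length.** If $u_t^2\ge\gamma E_t$ for some $\gamma>0$, then (8) implies
$$u_t\le4\gamma^{-1/2}\big(\sqrt{E_t}-\sqrt{E_{t+1}}\big).\tag{9}$$
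By (5), the spectrum of $\eta\mathcal K$ is covered by $J'\le CJ$ disjoint intervals $[\lambda,2\lambda)$. Assign each $t\le T$ to an interval whose eigenspaces contribute at least $E_t/J'$ to $E_t$. For that interval,
$$u_t^2\ge\lambda E_t/J'\qquad\text{and}\qquad E_t\le2\lambda J'(7\rho)^2.$$
Since $E_t$ is nonincreasing, (9) shows that the times assigned to one interval contribute at most $CJ'\rho$ to $\sum u_t$. We may also apply (9) with $\gamma=\nu$ at all times and use Lemma 1(i). The two estimates give
$$\sum_{t\le T}u_t\le C\min\big\{J^2\rho,\ \sigma_{\min}^{-1/2}\|Z_0-Z_\star\|_F\big\}.\tag{10}$$

Take $\Lambda=CJ^2$ in case (a). In case (b) we have $\rho\le Cc_0$, and we take $\Lambda=C'c_0/\rho$ with $C'$ large. In both cases,
$$\Lambda\ge2,\qquad\sum_{t\le T}u_t\le\Lambda\rho,\qquad\chi:=\rho\log\Lambda\le Cc_0.$$

**Step 2: increments over arbitrary intervals.** Set $\omega_t=E_t+\rho u_t/\Lambda$. Every interval $I=[a,b)\subset[0,T+1)$ satisfies
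$$\omega(I)\le3\rho^2,\qquad u(I)^2\le\Lambda\rho\,u(I)\le\Lambda^2\omega(I).$$
We claim that
$$\max\{\|\xi_b-\xi_a\|,\ \|d(I)\|\}\le3\sqrt{\omega(I)}.\tag{11}$$

We use induction on $b-a$; the empty interval is trivial. Assume (11) for the proper subintervals of $I$, and write $\Omega=\omega(I)$. Splitting off the first step gives the preliminary bounds
$$\|d(I)\|\le4\sqrt\Omega,\qquad\|h_b-h_a\|\le5\sqrt\Omega.$$
In particular, $\|h_b\|\le16\rho$.

Apply Lemma 2, after rescaling, to $\mathcal P_t=\mathcal V(\xi_t)$. Since $\|\mathcal V(\xi_a)\|\le C\rho$ and $\sum_I\|q_t\|\le C\Omega$, we get
$$\|w(I)\|\le C\rho\sqrt\Omega+C\Omega\log\Lambda\le C\chi\sqrt\Omega.\tag{12}$$
Next fix $g\in\mathcal T$ with $\|g\|\le16\rho$. The linear functional $d\mapsto\langle(h-g,0),\mathcal V(\xi)d\rangle$ is a $C\rho$-Lipschitz function of $\xi$ on the ball $\|\xi\|\le7\rho$. A second application of Lemma 2 gives
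$$\Big|\sum_{t\in I}\langle h_t-g,w_t'\rangle\Big|\le C\rho\|h_a-g\|\sqrt\Omega+C\chi\Omega.\tag{13}$$
We combine this with the identity
$$\|h_t-g\|^2-\|h_{t+1}-g\|^2=2\langle h_t-g,d_t-w_t'\rangle-\|d_t-w_t'\|^2.\tag{14}$$

Choose $g=h_b$. Cauchy–Schwarz for the form $\eta\mathcal K$ and the monotonicity of $E_t$ give
$$\langle h_t-h_b,d_t\rangle\le E_t+\sqrt{E_tE_b}\le2E_t.$$
Summing (14) over $I$ yields $\|h_a-h_b\|^2\le(4+C\chi)\Omega$. Both norms in (11) are at most $\|h_b-h_a\|+\|w(I)\|$. Hence (12) proves (11) when $c_0$ is small.

**Step 3: verifying the induction hypotheses.** Take $I=[0,T+1)$. By (11),
$$\|\xi_{T+1}\|\le(1+3\sqrt3)\rho\le7\rho.$$
Now sum (14) with $g=0$. Using (13) and $\|d_t-w_t'\|^2\le\frac54E_t$, we obtain
$$\|h_{T+1}\|^2+\tfrac34\sum_{t\le T}E_t\le(1+C\chi)\rho^2.$$
Since $E_{T+1}\le\|h_{T+1}\|^2$, this proves (7) for $T+1$.

Thus (7), (8) and (10) hold at all times. From (8) we get $E_t\le(1-\nu/2)^tE_0$, and Lemma 1(i) gives (3). The bounds in (4) follow from (7), (10) and Lemma 1. ∎

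## 5 Conclusions

The basin of balancing-free gradient descent contains an ellipsoid whose axes are proportional to the lengths of the true columns. The best relative radius that is uniform in the condition number is $\Theta(1/\log r)$. For fixed rank, long steps make the iteration complexity polylogarithmic in the condition number. Two questions remain.

- *Random measurements.* The operator in Theorem 2 is specially designed. Gaussian measurements may allow a constant relative radius.
- *Long steps at large rank.* We have not optimized the dependence of $c_r$ and $C_r$ on $r$ in Theorem 3.

## Appendix A. Proof of Lemma 1

**The coordinates.** Write $z=(z_X,z_Y)=((X-X_\star)\Sigma^{-1/2},(Y-Y_\star)\Sigma^{-1/2})$, so that $\|z\|=\operatorname{rel}(Z)$. For $(H,F)\in\mathcal T\times\mathbb R^{r\times r}$, put $Q_{ij}=F_{ij}/(\sigma_i+\sigma_j)$ and
$$\Phi(H,F)=\big((U+HV)(I+\Sigma Q)-U,\ \ (V+H^\top U)(I+\Sigma Q^\top)^{-1}-V\big).$$
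Both $\Sigma Q$ and $\Sigma Q^\top$ have Frobenius norm at most $\|F\|_F$. The first two derivatives of $\Phi$ are therefore bounded by absolute constants on the ball of radius $1/2$. The derivative at zero is
$$D\Phi(0)(H,F)=(A,B):=(HV+U\Sigma Q,\ H^\top U-V\Sigma Q^\top).$$

Here $F=U^\top A-B^\top V$, and $\|H\|_F^2\le\|HV\|_F^2+\|H^\top U\|_F^2$ for $H\in\mathcal T$. Both spaces have dimension $(n_1+n_2)r$. Hence $D\Phi(0)$ is invertible, and its inverse is bounded by an absolute constant.

By the inverse function theorem, $\Phi$ has a local inverse $\Psi$ on a ball of absolute radius, and the first two derivatives of $\Psi$ are bounded by absolute constants. Define $(H,F)=\Psi(z)$ and $h=\mathcal S^{-1/2}H$.

**Part (i).** With $P=I+\Sigma^{1/2}Q\Sigma^{1/2}$,
$$X=(U+HV)\Sigma^{1/2}P,\qquad Y=(V+H^\top U)\Sigma^{1/2}P^{-\top}.$$
Consequently,
$$\operatorname{dist}^2(Z,Z_\star)\le\|HV\Sigma^{1/2}\|_F^2+\|H^\top U\Sigma^{1/2}\|_F^2=\langle H,\mathcal LH\rangle=\langle h,\mathcal Kh\rangle,$$
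and
$$XY^\top-M_\star=\mathcal LH+HV\Sigma U^\top H.\tag{15}$$
In the singular vector bases one sees that $\|HV\Sigma\|_F\le\|\mathcal LH\|_F$. Since $\mathcal LH=\mathcal S^{-1/2}\mathcal Kh$, the bound on the product follows.

It remains to bound $\langle h,\mathcal Kh\rangle$. For a matrix $W$ with $r$ columns, let $[W]=\|W\Sigma^{1/2}\|_F$. Put
$$m=[HV]+[H^\top U]+[\Sigma Q]+[\Sigma Q^\top].$$
We have $F=U^\top A-B^\top V$ and $\sigma_i\sqrt{\sigma_j}/(\sigma_i+\sigma_j)\le\min\{\sqrt{\sigma_i},\sqrt{\sigma_j}\}$. So $[\Sigma Q]$ and $[\Sigma Q^\top]$ are at most $[A]+[B]$, and $m\le C([A]+[B])$. Every nonlinear term of $\Phi$ ends with a factor $\Sigma Q$ or $\Sigma Q^\top$. Therefore
$$[A]+[B]\le[z_X]+[z_Y]+C\|\xi\|m.$$
For small $\|\xi\|$, this gives $m\le C\|Z-Z_\star\|_F$, as required.

**Part (ii).** For $N\in\mathcal T$ define
$$G_\xi[N]=\mathcal A^*\mathcal A\big(N+(\mathcal L^{-1}N)V\Sigma U^\top H\big),$$
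$$\mathcal W(\xi)N=\big(G_\xi[N](V+z_Y),\ G_\xi[N]^\top(U+z_X)\big).$$
By (2) and duality, $\|\mathcal A^*\mathcal A(M)W\|_F\le2\|M\|_F\|W\|$ whenever $\operatorname{rank}M\le2r$ and $W$ has $r$ columns. The same holds for the transpose of $\mathcal A^*\mathcal A(M)$. Also $\|(\mathcal L^{-1}N)V\Sigma\|_F\le\|N\|_F$. Hence $\mathcal W$ is bounded and $C$-Lipschitz near zero.

By (15), a gradient step is $z_+=z-\mathcal W(\xi)\mathcal S^{-1/2}d$. Taylor's formula gives
$$\Psi(z_+)=\Psi(z)-D\Psi(z)\mathcal W(\xi)\mathcal S^{-1/2}d+O(\|d\|^2).$$
The operator applied to $d$ is $C$-Lipschitz in $\xi$. Since $\mathcal W(0)N=D\Phi(0)(\mathcal SN,0)$, at $\xi=0$ it maps $d$ to $(\mathcal S^{1/2}d,0)$. Multiplying the first component by $\mathcal S^{-1/2}$ gives (6). ∎

## Appendix B. Proof of Lemma 2

Let $\Omega=\omega(I)$. If $\Omega=0$, every $d_t$ vanishes, so assume $\Omega>0$. For $k\ge0$, partition $I$ according to the value of $\lfloor2^{k-1}\omega([a,t))/\Omega\rfloor$. These partitions are nested, and the $k$th has at most $2^k$ cells, each an interval.

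Let $\pi_k(t)$ be the first point of the cell containing $t$. Then $\pi_0(t)=a$ and $\omega([\pi_k(t),t))\le2^{1-k}\Omega$. Put $S_k=\sum_t\mathcal P_{\pi_k(t)}d_t$.

Group the terms of $S_{k+1}-S_k$ by the cells $I'$ of partition $k+1$. The cell containing $a$ contributes zero. By Cauchy–Schwarz,
$$\|S_{k+1}-S_k\|\le\sqrt{2^{1-k}\Omega}\,\sum_{I'}\sqrt{\omega(I')}\le2\Omega.$$
For $n=\lceil2\log_2\Lambda\rceil+1$,
$$\Big\|\sum_t\mathcal P_td_t-S_n\Big\|\le\sqrt{2^{1-n}\Omega}\cdot\Lambda\sqrt\Omega\le\Omega.$$
Adding these bounds gives $(2n+1)\Omega$. ∎

## Appendix C. Proof of Theorem 2

When the singular values are widely separated, the columns are corrected one after another. We arrange that correcting a group of columns with total relative error $\theta$ creates an error of order $\theta^2\log r$ in the next group. Starting from $C/\log r$, the error grows until it reverses the sign of the last column. A connectedness argument then gives an initialization that fails.

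### C.1 Small loops that generate a rotation

Let $k$ be a large integer and $N=k^22^{k+1}$. Split $\{1,\dots,N\}$ into $k^2$ consecutive blocks of length $2^{k+1}$. Let $\mathcal D$ be the set of dyadic subintervals of these blocks with length at least 4.

For $I\in\mathcal D$, let $b^I,c^I\in\mathbb R^N$ vanish outside $I$. On the four quarters of $I$, let them take the values
$$|I|^{-1/2}(1,1,-1,-1)\qquad\text{and}\qquad|I|^{-1/2}(-1,1,1,-1),$$
respectively. The $b^I$ are Haar vectors, and $c^I$ is a normalized difference of the Haar vectors of the two halves of $I$. So each family is orthonormal.

Put $b_j=(b^I_j)_{I}$ and $c_j=(c^I_j)_{I}$ in $\mathbb R^{\mathcal D}$. For orthonormal vectors $u,p$ orthogonal to $\mathbb R^{\mathcal D}$, define
$$\Xi_j=ub_j^\top+b_ju^\top+pc_j^\top+c_jp^\top .$$
Bessel's inequality gives
$$\Big\|\sum_ja_j\Xi_j\Big\|_F\le2\|a\|\qquad(a\in\mathbb R^N).\tag{16}$$

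**Lemma 3.** *Let $0<\theta\le\pi$ and $\tau=\sqrt{8\theta/(kN)}$. Then $e^{-\tau\Xi_N}\cdots e^{-\tau\Xi_1}$ is within $C\theta/k$ in operator norm of an orthogonal matrix that rotates $\operatorname{span}(u,p)$ by the angle $\theta$, from $u$ toward $p$.*

*Proof.* For a dyadic subinterval $I$ of a block, write the ordered product over $I$ as $\mathrm{Id}+L_I+S_I+R_I$, where
$$L_I=-\tau\sum_{j\in I}\Xi_j,\qquad S_I=\tau^2\Big(\sum_{i,j\in I,\ i<j}\Xi_j\Xi_i+\frac12\sum_{j\in I}\Xi_j^2\Big).$$
Let $x=|I|/N\le k^{-2}$. By (16), $\|L_I\|\le2\tau\sqrt{|I|}\le2\sqrt x$. If $I_1,I_2$ are the halves of $I$, then $S_I=S_{I_1}+S_{I_2}+L_{I_2}L_{I_1}$. Hence
$$\|S_I\|\le2\tau^2|I|(1+\log_2|I|)\le C\theta x.$$

For a singleton, $\|R_I\|\le C\tau^3\le C\theta x^{3/2}$. Multiplying the expansions for the two halves gives
$$\|R_I\|\le\tfrac54(\|R_{I_1}\|+\|R_{I_2}\|)+C\theta x^{3/2},$$
provided $\|L\|+\|S\|+\|R\|\le1/4$ on each half. Since $5/2<2^{3/2}$, induction gives both this proviso and $\|R_I\|\le C\theta x^{3/2}$ when $k$ is large.

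On a full block, $L=0$ and $S+S^\top=L^2=0$. The matrix $S$ preserves $\operatorname{span}(u,p)$. Summing over quarters shows that each $I\in\mathcal D$ in the block contributes $\tau^2|I|/8$ to $p^\top Su$. There are $k$ possible lengths, so $p^\top Su=\theta/k^2$.

The product over a block is therefore within $C\theta/k^3$ of the orthogonal matrix $e^S$, which rotates the plane by $\theta/k^2$. Multiplying the $k^2$ blocks proves the lemma. ∎

### C.2 The sensing operator

Let $m=\lceil\log_2k\rceil$ and $r'=mN+1$. Choose orthonormal vectors
$$u_{gj}\ \ (1\le g\le m,\ 1\le j\le N),\qquad u_{r'},\qquad p_1,\dots,p_{m+1}.$$
Also choose $m$ copies of $\mathbb R^{\mathcal D}$, orthogonal to these vectors and to each other. List the $u_{gj}$ lexicographically as $u_1,\dots,u_{r'-1}$, and let $U=V=(u_1,\dots,u_{r'})$. Put $\bar u_g=N^{-1/2}\sum_ju_{gj}$ for $g\le m$, and $\bar u_{m+1}=u_{r'}$.

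Let $\Xi_{gj}$ be the matrices of Section C.1, built from $(\bar u_{g+1},p_{g+1})$ and the $g$th copy of $\mathbb R^{\mathcal D}$. With $B_{gj}=p_gu_{gj}^\top+u_{gj}p_g^\top$ and $\beta=\delta/6$, define
$$\mathcal H(M)=M+\beta\sum_{g,j}\big(\langle B_{gj},M\rangle\Xi_{gj}+\langle\Xi_{gj},M\rangle B_{gj}\big).$$
The $B_{gj}$ are orthogonal with Frobenius norm $\sqrt2$, and the $\Xi_{gj}$ for different $g$ are orthogonal. So (16) gives $\|\mathcal H-\mathrm{Id}\|\le\delta$, and $\mathcal A=\mathcal H^{1/2}$ satisfies (2) at every rank.

Since $\mathcal H$ preserves symmetric matrices, gradient descent preserves $X=Y$. In the variable $W=(w_1,\dots,w_{r'})=X\Sigma^{-1/2}$, it is the Euler scheme for
$$\dot W=-\mathcal H\Big(\sum_i\sigma_iD_i\Big)W,\qquad D_i=w_iw_i^\top-u_iu_i^\top.\tag{17}$$
This equation also makes sense when some of the $\sigma_i$ are zero.

### C.3 An idealized trajectory

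Call the flow $\dot W=-\mathcal H(D_l)W$, run for infinite time, *stage $l$*. Let $l=(g,j)$, and suppose that the stage starts with $w_l=u_l+\varepsilon p_g$, where $0\le\varepsilon\le1$.

While $w_l\in\operatorname{span}(u_l,p_g)$, we have $\mathcal H(D_l)=D_l+\beta\langle B_{gj},D_l\rangle\Xi_{gj}$. The two terms act on orthogonal subspaces, and both annihilate $u_1,\dots,u_{l-1}$. Direct differentiation verifies that
$$w_l(t)=\frac{e^tu_l+\varepsilon p_g}{\sqrt{e^{2t}+2\varepsilon^2t}}\longrightarrow u_l.$$
The stage therefore multiplies $W$ on the left by $e^{-\tau(\varepsilon)\Xi_{gj}}O_{gj}$, where
$$\tau(\varepsilon)=2\beta\varepsilon\int_0^\infty\frac{e^t\,dt}{e^{2t}+2\varepsilon^2t}\in[\beta\varepsilon,2\beta\varepsilon].$$
The matrix $O_{gj}=\mathrm{Id}-\varepsilon B_{gj}+O(\varepsilon^2)$ preserves $\operatorname{span}(u_{gj},p_g)$ and is the identity on its orthogonal complement.

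**Parameters.** Set $\theta_m=\pi$. For $g=m,\dots,1$, choose $\varepsilon_g$ with $\tau(\varepsilon_g)=\sqrt{8\theta_g/(kN)}$, and put $\theta_{g-1}=\sqrt N\varepsilon_g$. Then $k\theta_{g-1}\le C\sqrt{k\theta_g}$, so $k\theta_{m-i}\le C(\pi k)^{2^{-i}}$. In particular,
$$\theta_{m-1}\le Ck^{-1/2},\qquad\theta_g\le Ck^{-3/4}\ \ (g\le m-2),\qquad\theta_0\le C/k.\tag{18}$$

**Initial point.** These parameters fix an invertible matrix for each of the stages $1,\dots,r'-1$. Define column $(g,j)$ of $W^{(0)}$ by pulling $u_{gj}+\varepsilon_gp_g$ back through the matrices of all earlier stages. Define the last column by pulling $-u_{r'}$ back through all the stages.

When the stages are run in order from $W^{(0)}$, each starts as assumed above. Let $W^{(l)}$ be the state after stage $l$. Its first $l$ columns are $u_1,\dots,u_l$, and
$$W^{(r'-1)}=(u_1,\dots,u_{r'-1},-u_{r'}).$$

We now bound $W^{(0)}-U$. Since
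$$O_{gj}^{-1}p_g=(1+O(\varepsilon_g^2))p_g+O(\varepsilon_g)u_{gj},$$
pulling a column back to the start of its own group changes it by $O(\sqrt N\varepsilon_g^2)$. At that moment, the columns of group $g$ form the matrix
$$(u_{g1},\dots,u_{gN})+\theta_{g-1}p_g\mathbf 1^\top/\sqrt N,$$
up to a Frobenius error $O(\theta_{g-1}^2)$. The initial error of group 1 is thus $O(\theta_0)$.

For $g\ge2$, the only remaining matrices that act on these columns are the $e^{-\tau\Xi_{g-1,j}}$. They fix every $u_{gj}-\bar u_g/\sqrt N$. By Lemma 3, they pull $\bar u_g+\theta_{g-1}p_g$ back to
$$\bar u_g+O(\theta_{g-1}^2+\theta_{g-1}/k).$$
Likewise, $-u_{r'}$ is pulled back to $u_{r'}+O(1/k)$. Summing over the groups and using (18),
$$\|W^{(0)}-U\|_F\le C/k.\tag{19}$$

### C.4 Realizing the idealized trajectory

We use the Tikhonov–Fenichel theorem [13] in the following form. Consider $\dot W=\phi(W)+\sigma\psi(W)$ with $\phi,\psi$ smooth. Let $\mathcal M$ be a manifold of zeros of $\phi$. Suppose that at each point of $\mathcal M$:

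- the kernel of $D\phi$ is the tangent space of $\mathcal M$ and is complementary to the range of $D\phi$;
- the nonzero eigenvalues of $D\phi$ have negative real parts.

The *reduced flow* on $\mathcal M$ is generated by the projection of $\psi$ onto this kernel along this range. Suppose the solution for $\sigma=0$ converges to $W_\infty\in\mathcal M$, and the reduced flow from $W_\infty$ exists up to time $T>0$. Then, as $\sigma\downarrow0$, the solution at time $T/\sigma$ converges to the value of that reduced flow at time $T$.

**Claim.** *For every $l<r'$ and $\zeta>0$, there are $\sigma_1>\dots>\sigma_l>0$ with the following property. If $\sigma_i=0$ for $i>l$, the solution of (17) from $W^{(0)}$ converges to a point within $\zeta$ of $W^{(l)}$ at which $\sum_{i\le l}\sigma_iD_i=0$.*

*Proof.* The case $l=0$ is trivial. For the induction step, take
$$\sigma=\sigma_l,\qquad\phi=-\mathcal H\Big(\sum_{i<l}\sigma_iD_i\Big)W,\qquad\psi=-\mathcal H(D_l)W,\qquad\mathcal M=\Big\{\sum_{i<l}\sigma_iD_i=0\Big\}.$$
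Let $\mathcal T,\mathcal L,\mathcal S$ be as in Section 4.1 for the matrix $\sum_{i<l}\sigma_iu_iu_i^\top$, restricted to symmetric matrices.

On $\mathcal M$, we can write $D\phi=-\mathcal G\mathcal J$. Here $\mathcal J$ is the derivative of $\sum_{i<l}\sigma_iD_i$; it maps onto $\mathcal T$, and its kernel is the tangent space of $\mathcal M$. The other factor is $\mathcal GH=\mathcal H(H)W$ for $H\in\mathcal T$. Since $\mathcal J\mathcal G=\mathcal L\mathcal S$ has positive eigenvalues, the hypotheses above hold. The reduced flow is
$$\dot W=-\mathcal H\big(D_l-\mathcal S^{-1}\mathcal P_{\mathcal T}\mathcal H(D_l)\big)W.$$
This polynomial vector field does not depend on $\sigma_1,\dots,\sigma_{l-1}$. The idealized stage $l$ solves it, because $\mathcal P_{\mathcal T}\mathcal H(D_l)=0$ along that stage.

Fix $\zeta'>0$ and make three choices in order.

1. Choose $T$ so that the idealized stage at time $T$ is within $\zeta'$ of $W^{(l)}$.
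2. By the induction hypothesis and continuous dependence, choose $\sigma_1,\dots,\sigma_{l-1}$ so that the reduced flow from $W_\infty$ is within $2\zeta'$ of $W^{(l)}$ at time $T$.
3. Choose $\sigma_l$ so small that the solution of (17) is within $3\zeta'$ of $W^{(l)}$ at time $T/\sigma_l$.

For small $\zeta'$, Theorem 1 applies to the first $l$ columns from this time on. Letting $\eta\to0$ in (4) gives
$$\int_{T/\sigma_l}^\infty\Big\|\sum_{i\le l}\sigma_iD_i\Big\|_F\,dt\le Cl^2\zeta'.$$
By (17), all of $W$ then converges to a point with zero residual. Its further displacement tends to zero with $\zeta'$, uniformly in the $\sigma_i$. This proves the claim. ∎

### C.5 Completing the proof

Apply the claim with $l=r'-1$ and small $\zeta$, and stop the flow at a large finite time. By continuity, we can make $\sigma_{r'}$ positive and small, and replace the flow by gradient descent with any step size $\eta\le\eta_0$.

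Let $Z^-$ be the point $X=Y=W^{(0)}\Sigma^{1/2}$. Gradient descent from $Z^-$ reaches an iterate with $\operatorname{rel}(Z_tR)\le C\zeta$, where $R=\operatorname{diag}(1,\dots,1,-1)$. By Theorem 1, its loss tends to zero and $\det(U^\top X_t)<0$ for all large $t$.

Consider initial points on the segment from $Z_\star$ to $Z^-$. The loss is coercive on $\{X=Y\}$. After decreasing $\eta_0$, it is therefore nonincreasing along the polygonal path through the iterates from each such point.

Put $f_*=(1-\delta)\sigma_{\min}^2/2$. If $f<f_*$, then $\|XX^\top-M_\star\|<\sigma_{\min}$, so $U^\top X$ is invertible. Thus the sign of $\det(U^\top X_t)$ cannot change once $f<f_*$.

The initial points that reach $f<f_*$ with positive sign, and those that reach it with negative sign, form two disjoint open subsets of the segment. The first contains $Z_\star$ and the second contains $Z^-$. Since the segment is connected, some point $Z_0$ lies in neither. It satisfies $f(Z_t)\ge f_*$ for all $t$, and $\operatorname{rel}(Z_0)\le C/k$ by (19).

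Given a large $r$, take $k=\lfloor\log_4(r-1)\rfloor$, so that $r'<r$. Add $r-r'$ new orthogonal directions with a common singular value larger than both $\sigma_1$ and $1/(4\eta_0)$. Extend $\mathcal H$ by the identity and initialize the new columns exactly. They never move and do not affect the other columns. Every $\eta\le1/(4\sigma_{\max})$ is now at most $\eta_0$. ∎

## Appendix D. Proof of Theorem 3

Take $R=I$. We have $X_0Y_0^\top=(U+z_X)\Sigma(V+z_Y)^\top$, so for small $c_r$ its singular values $s_i$ lie in $[\sigma_i/2,2\sigma_i]$. Put
$$\lambda_i=8s_i,\qquad\alpha=(1-\delta)/16,\qquad\lambda_{r+1}=\alpha\lambda_r/2.$$
By (5), the spectrum of $\mathcal K$ lies in $(\lambda_{r+1},\lambda_1]$. Moreover, every eigenvalue in $(\lambda_{i+1},\lambda_i]$ is at least $\alpha\lambda_i$.

Call a sequence an *$\varepsilon$-trajectory* if
$$\|h_{t+1}-(I-\eta_t\mathcal K)h_t\|\le\varepsilon u_t,\qquad u_t=\eta_t\|\mathcal Kh_t\|.$$
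Let $\Pi_i$ be the spectral projection of $\mathcal K$ onto eigenvalues above $\lambda_i$, and define
$$|h|_i=\|\Pi_ih\|+\|\mathcal K(I-\Pi_i)h\|/\lambda_i.$$

**Lemma 4.** *Let $1\le i\le r+1$ and $\beta\in(0,1)$. There are $D,\varepsilon>0$, depending only on $(i,\alpha,\beta)$, and a list of at most $D\prod_{j<i}(1+\log(\lambda_j/\lambda_{j+1}))$ step sizes in $(0,1/\lambda_i]$, with the following property. Every $\varepsilon$-trajectory along this list, from $h$ to $h_{\rm end}$, satisfies*
$$\sum_tu_t\le D|h|_i,\qquad\|\mathcal K\Pi_ih_{\rm end}\|\le\beta\lambda_i|h|_i.$$

*Proof.* For $i=1$, use the empty list. To pass from $i$ to $i+1$, put
$$\gamma=\lambda_i/\lambda_{i+1},\qquad\beta_0=\alpha\beta/24,\qquad n=\lceil(2/\alpha)\log(\gamma/\beta_0)\rceil.$$
Let $\mathcal B$ be the list for $(i,\beta_0)$, with constants $D_0,\varepsilon_0$. The new list consists of $n+1$ copies of $\mathcal B$, separated by single steps of size $1/\lambda_i$. Its length has the stated form. Take $\varepsilon\le\min\{\varepsilon_0,\beta_0/(2D_0+6)\}$.

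Let $v_k$ be the value of $\|\Pi_ih_t\|+\|(\Pi_{i+1}-\Pi_i)h_t\|$ at the start of copy $k$, for $0\le k\le n$. Put
$$\ell=\max_t\frac{\|\mathcal K(I-\Pi_{i+1})h_t\|}{\lambda_{i+1}},\qquad m_k=v_k+\ell/\gamma.$$
Then $|h_t|_i\le m_k$ at the start of copy $k$.

The linear part of every step is nonexpansive on eigenvalues at most $\lambda_i$. Copy $k$ contributes at most $D_0m_k$ to $\sum u_t$. The separating step after it contributes at most $(\beta_0+1+\varepsilon D_0)m_k\le3m_k$.

In absolute value, that step multiplies a component with eigenvalue $x>\lambda_i$ by at most $x/\lambda_i$. It multiplies a component with $x\in(\lambda_{i+1},\lambda_i]$ by at most $1-\alpha$. Hence $v_{k+1}\le(1-\alpha)v_k+2\beta_0m_k$, and so
$$v_k\le(1-\alpha/2)^kv_0+\frac{4\beta_0}\alpha\cdot\frac\ell\gamma.$$
It follows that
$$\sum_tu_t\le(D_0+3)\Big(\frac{2v_0}\alpha+\frac{2(n+1)}\gamma\,\ell\Big).$$

Here $(n+1)/\gamma$ is bounded in terms of $\alpha$ and $\beta$. Also $v_0\le2|h|_{i+1}$ and $\ell\le|h|_{i+1}+\varepsilon\sum_tu_t$. After decreasing $\varepsilon$, we obtain $\ell\le2|h|_{i+1}$ and the first claim.

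After the last copy,
$$\|\mathcal K\Pi_{i+1}h_{\rm end}\|\le\lambda_i(v_n+2\beta_0m_n)\le\lambda_{i+1}(2\gamma v_n+2\beta_0\ell)\le\frac{24\beta_0}\alpha\lambda_{i+1}|h|_{i+1}.$$
This is the second claim. ∎

Now repeat the list for $i=r+1$ and $\beta=1/2$ periodically; we may assume $\varepsilon\le1$. Since $\Pi_{r+1}=I$, every $\varepsilon$-trajectory satisfies
$$\|h_{(k+1)T}\|\le\frac{\|\mathcal Kh_{(k+1)T}\|}{\lambda_{r+1}}\le\tfrac12\|h_{kT}\|,\qquad\sum_tu_t\le2D\|h_0\|.\tag{20}$$

It remains to check that gradient descent produces an $\varepsilon$-trajectory. Let $\rho=\|\xi_0\|$, and suppose that $\|w_s\|\le\varepsilon u_s$ for all $s<t$. Continue the sequence from time $t$ with zero perturbation. Then (20) gives $\sum_{s\le t}u_s\le2D\rho$, and hence $\|\xi_t\|\le(1+4D)\rho$.

If $c_r$ is small, Lemma 1(ii) applies at time $t$ and gives
$$\|w_t\|\le C(1+6D)\rho\,u_t\le\varepsilon u_t.$$
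By induction, (20) holds for the true iterates. Lemma 1(i) now yields, for $k\ge1$,
$$\|X_{kT}Y_{kT}^\top-M_\star\|_F\le C\lambda_{r+1}2^{-k}\rho\le2^{-k}\sigma_{\min}.\qquad∎$$
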